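# Maximal inconsistency of ordinal pairwise comparisons with a given number of ties

Claude

*Autonomous unpublished manuscript*

## Abstract

The inconsistency of ordinal pairwise comparisons is usually measured by counting the inconsistent triads and dividing by the largest possible count. Kułakowski found this largest count for $n$ alternatives when ties are allowed. His proof gives an upper bound $\mathcal H(n,m)$ for comparisons containing exactly $m$ strict preferences, and shows that the bound is attained at its peak.

This article studies the true maximum for given $n$ and $m$. It equals $\mathcal H(n,m)$ for every $n\ge3$ whenever there are at most $n(n+1)/6$ ties. If $n\to\infty$ and the share of strict preferences tends to $p$, the bound is asymptotically sharp exactly when $p=0$, $p\ge 2/3$, or $p$ is $1/k$ or $(2k-1)/(3k-1)$ for a positive integer $k$. For each $k\ge2$ and large $n$, the true maximum is also found in a small neighbourhood of $p=1/k$: exactly on the left, and up to $O(n^2)$ on the right. For the remaining densities its value stays open.

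## 1. Introduction

When an expert compares alternatives two at a time, the answers need not fit any ranking. The smallest witness of such a failure is an inconsistent triad, that is, three alternatives whose comparisons contradict one another. Kendall and Babington Smith [9] proposed to count these triads and divide by the largest possible count, which they computed for comparisons without ties.

Kułakowski [10] solved the corresponding problem with ties. He bounded the number of inconsistent triads by a function $\mathcal H(n,m)$ of the number $n$ of alternatives and the number $m$ of strict preferences. His main theorem says that $\mathcal H$ is largest when about half of the comparisons are ties, and that two disjoint balanced tournaments attain this value. It leaves open how inconsistent an expert can be who has declared some other number of ties.

Related questions have been studied in extremal graph theory. The least number of triangles in a graph of given order and size was investigated by Goodman [7] and by Lovász and Simonovits [13]. Razborov [14] found it asymptotically, and exact solutions are due to Liu, Pikhurko and Staden [11] and, for all orders and sizes, to Hou, Hu and Wang [8]. These results concern only the triads made of three ties, and give nothing when at most half of the comparisons are ties. Gilboa, Glebov, Hefetz, Linial and Morgenstern [6] minimized the total number of independent triples and transitive triangles in an oriented graph. Their count omits the consistent triads with one tie, and they do not fix the number of arcs.

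The aim of this article is to sharpen Kułakowski's theorem by studying the true maximum $\mathcal Y(n,m)$. Write $p$ for the share of strict preferences. There are four main results.

1. For every $n\ge3$ and $m\ge n(n-2)/3$ we have $\mathcal Y(n,m)=\mathcal H(n,m)$ (Theorem 1).
2. The bound $\mathcal H$ is asymptotically sharp if and only if
$$p\in\{0\}\cup\left\{\tfrac12,\tfrac13,\tfrac14,\dots\right\}\cup\left\{\tfrac35,\tfrac58,\tfrac7{11},\dots,\tfrac{2k-1}{3k-1},\dots\right\}\cup\left[\tfrac23,1\right].$$
At every other density it is too large by an amount of order $n^3$ (Theorem 2).
3. For each $k\ge2$, large $n$ and densities slightly below $1/k$, we determine $\mathcal Y(n,m)$ exactly and describe the extremal graphs (Theorem 3).
4. For each $k\ge2$, large $n$ and densities slightly above $1/k$, we determine $\mathcal Y(n,m)$ up to $O(n^2)$ (Theorem 4). For example, just above $p=1/2$ the largest share of inconsistent triads tends to $(41-30p)/32$.

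The neighbourhoods in the last two results depend on $k$ and are not explicit. Both proofs follow the stability method used by Lovász and Simonovits [13].

Section 2 describes the model. Section 3 treats comparisons with few ties, and Section 4 finds the densities at which $\mathcal H$ is sharp. Section 5 deals with densities close to $1/k$. The resulting inconsistency index is given in Section 6, followed by a discussion and a summary. Two elementary lemmas are proved in the appendices.

## 2. Model of inconsistency

**Definition 1.** A *generalized tournament graph* (*gt-graph*) is a finite vertex set in which each pair of distinct vertices is either *tied* or joined by exactly one *arc*.

Vertices joined by an arc are *neighbours*. The sets of out-neighbours, in-neighbours and vertices tied with $v$ are $N^+(v)$, $N^-(v)$ and $U(v)$. We put $d^\pm=|N^\pm|$, $d=d^++d^-$ and $r=d+1$. For a graph with $n$ vertices and $m$ arcs let
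$$e=\sum_v r(v)=2m+n,\qquad p=e/n^2 .$$
We call $p$ the *density*. It differs from $m/\binom n2$ by $O(1/n)$. In a *disjoint union*, vertices of different parts are tied. A tournament is *balanced* if $|d^+-d^-|\le1$ at every vertex.

**Definition 2.** A triad is *consistent* if it consists of three ties, or is a transitive triangle, or is a *star*. A star has one tie and two arcs, which both leave or both enter their common vertex. All other triads are *inconsistent*.

Let $c(G)$ be the number of consistent triads, and $c(n,m)$ its minimum over gt-graphs with $n$ vertices and $m$ arcs. Graphs attaining the minimum are *extremal*. Thus
$$\mathcal Y(n,m)=\binom n3-c(n,m).$$
We write $T$ for the number of triads with three ties, $S$ for the number of stars, and $P$ for the number of all triads with exactly two arcs.

Let $g$ be the convex function on $[0,\infty)$ that interpolates the values $g(j)=\binom j2$ linearly between integers. The functions of [10] are
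$$\mathcal C(n,m)=n\,g(m/n),\qquad \mathcal H(n,m)=\binom n3-\mathcal C(n,m)-\max\{0,\lceil\mathcal F(n,m)\rceil\},$$
where, with $j=\lfloor 2m/n\rfloor$,
$$6\mathcal F(n,m)=-2nj^2+(8m-2n)j+(n-2)(n^2-n-6m).$$
Let $\mathcal X_k(n)$ be the minimum of $\sum_i\binom{n_i}2$ over integer partitions $n=n_1+\dots+n_k$. Kułakowski proved that $\mathcal Y\le\mathcal H$. His Theorem 6 states that $\mathcal H(n,\cdot)$ has its maximum at $m=\mathcal X_2(n)$, and that $\mathcal Y=\mathcal H$ there.

We replace his estimates by two identities.

**Lemma 1.** *Every gt-graph satisfies*
$$c(G)=T+\frac S2+\frac12\sum_v\left[\binom{d^+(v)}2+\binom{d^-(v)}2\right]\ \ge\ T+\sum_v g\!\left(\frac{d(v)}2\right)\ \ge\ \mathcal C(n,m).\tag{1}$$
*Moreover, $c(G)=\mathcal C(n,m)$ if and only if $T=S=0$ and every $d^\pm(v)$ equals $\lfloor m/n\rfloor$ or $\lceil m/n\rceil$.*

*Proof.* The sum of the square brackets counts each star once and each transitive triangle twice. The rest follows from convexity, because the $2n$ integers $d^\pm(v)$ have mean $m/n$. ∎

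Define
$$\psi_0(G)=\frac{11}4\sum_v r(v)^2+2P+3S,\qquad \psi(G)=\psi_0(G)+\frac34\sum_v\bigl(d^+(v)-d^-(v)\bigr)^2 .$$
Both quantities are additive over disjoint unions.

**Lemma 2.** *Every gt-graph satisfies*
$$\psi_0(G)=3ne-n^3+6T+3S+\frac34\sum_v r(v)^2,\tag{2}$$
$$c(G)=\frac16\bigl(n^3-3ne+\psi(G)\bigr)-m-\frac n8 .\tag{3}$$

*Proof.* Put $A_{xy}=0$ if $x,y$ are tied and $A_{xy}=1$ otherwise, including when $x=y$. Expanding $\sum_{x,y,z}(1-A_{xy})(1-A_{yz})(1-A_{zx})$ gives
$$6T=n^3-3ne+3\sum r^2-\operatorname{tr}A^3 .$$
Since $\sum r^2-\operatorname{tr}A^3=2P$, this is a form of Goodman's identity [7]:
$$6T=n^3-3ne+2\sum r^2+2P .$$
Equation (2) follows. Equation (3) follows from (1), (2) and
$$4\left[\binom{d^+}2+\binom{d^-}2\right]=r^2-4r+3+(d^+-d^-)^2 .\qquad∎$$

**Lemma 3.** *If $n\to\infty$ and $(2m+n)/n^2\to p$, then $c(n,m)/\binom n3$ tends to a limit $\gamma(p)$ that depends only on $p$.*

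*Proof.* Choose $n$ vertices at random from an extremal graph with $N\ge n$ vertices and $M$ arcs. The expected shares of arcs and of consistent triads are unchanged, and the number of arcs has variance $O(n^3)$. Changing one pair changes $c$ by at most $n-2$. After adjusting the number of arcs to $m$ we obtain
$$\frac{c(n,m)}{\binom n3}\le\frac{c(N,M)}{\binom N3}+3\left|\frac m{\binom n2}-\frac M{\binom N2}\right|+O(n^{-1/2}).$$
Let first $N$ and then $n$ tend to infinity. ∎

In the same limit $\mathcal H(n,m)/\binom n3\to1-h(p)$, where
$$h(p)=\begin{cases}1-3p+\frac{11}4p^2,& p\le\frac12,\\[2pt] \frac34p^2,&p\ge\frac12 .\end{cases}$$
Hence $\gamma\ge h$, and $\mathcal H$ is asymptotically sharp at $p$ precisely when $\gamma(p)=h(p)$.

Below, $o(\cdot)$ refers to a sequence of graphs with $n\to\infty$, and all estimates are uniform over the vertices concerned. The integer $k$ is fixed. The symbols $E_2$ and $E_3$ denote elementary symmetric polynomials.

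## 3. The most inconsistent sets of preferences with few ties

By Lemma 1, we should look for graphs with $T=S=0$ and nearly equal degrees. A circular arrangement provides them.

**Definition 3.** Let $m=jn+t\le\binom n2$ with $0\le t<n$. The gt-graph $R(n,m)$ has vertex set $\mathbb Z_n$, the arcs $i\to i+1,\dots,i\to i+j$ for every $i$, and the *long arcs* $i\to i+j+1$ for $i=0,\dots,t-1$.

No pair receives two arcs. Indeed, $j<n/2$, and $t>0$ implies $j+1\le n/2$. If $j+1=n/2$, then $t\le n/2$, so no head of a long arc is the tail of another.

**Theorem 1.** *If $n\ge3$ and $n(n-2)/3\le m\le\binom n2$, then $R(n,m)$ is extremal and*
$$\mathcal Y(n,m)=\mathcal H(n,m)=\binom n3-\frac12\left\lfloor\frac mn\right\rfloor\left(2m-n\left\lfloor\frac mn\right\rfloor-n\right).$$

*Proof.* All in- and out-degrees of $R(n,m)$ equal $\lfloor m/n\rfloor$ or $\lceil m/n\rceil$. Two out-neighbours of a vertex are at circular distance at most $j$, so they are neighbours. The same holds for in-neighbours, and therefore $S=0$.

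Suppose that three vertices are pairwise tied. They cut the circle into three gaps of length at least $j+1$, so $n\ge3j+3$. The assumption on $m$ reads $j+t/n\ge(n-2)/3$, which gives $n\le3j+4$. The triad therefore has the form $\{i,\,i+j+1,\,i+2j+2\}$.

If $n=3j+3$, then $t\ge j+1$. One vertex of the triad lies in $\{0,\dots,j\}$, and its long arc ends at another vertex of the triad, a contradiction.

If $n=3j+4$, then $t\ge2n/3$. The vertices that are not tails of long arcs then form an interval of at most $j+1$ residues. This interval cannot contain both $i$ and $i+j+1$, again a contradiction.

Thus $T=0$, and Lemma 1 gives $c(n,m)=\mathcal C(n,m)$. Finally, $\mathcal Y\le\mathcal H\le\binom n3-\mathcal C$. ∎

## 4. Properties of the sets of preferences that attain the bound

For $1/2<p<2/3$ and large $n$, the graph $R(n,m)$ contains triads with three ties. At certain densities they can be avoided by grouping the alternatives.

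**Proposition 1.** *Let $k,q\ge1$. Take $3k-1$ balanced tournaments on $q$ vertices each, indexed by $\mathbb Z_{3k-1}$. Direct all arcs from class $i$ to the classes $i+1,\dots,i+k-1$, and tie all other pairs. The resulting graph has $c(G)=\mathcal C(n,m)$ and density $(2k-1)/(3k-1)$.*

*Proof.* The out-neighbours of a vertex lie in $k$ consecutive classes, and so do its in-neighbours. Hence $S=0$. Three pairwise tied vertices would require three gaps of length at least $k$ on a circle of length $3k-1$, so $T=0$. Each vertex has $r=(2k-1)q$ and $|d^+-d^-|\le1$. Now apply Lemma 1. ∎

The ties in this construction form a blow-up of an Andrásfai graph [2]. To show that no other density in $(1/2,2/3)$ occurs, we use two known results.

**Removal lemma** (Austin and Tao [3]; for undirected graphs, [1]). *Fix a family of types of triads. If a gt-graph contains $o(n^3)$ triads of these types, then changing $o(n^2)$ pairs turns it into a gt-graph containing none.*

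**Round orientations** (Skrien [15]; see also [5] and [4, Section 8.1]). *Suppose that a gt-graph on $N$ vertices has no stars and that its arcs form a connected undirected graph. Then one can label the vertices by $\mathbb Z_N$ and reorient the arcs, keeping the ties, so that*
$$N^+(i)=\{i+1,\dots,i+f_i\},\qquad N^-(i)=\{i-b_i,\dots,i-1\}$$
*for suitable integers $f_i,b_i\ge0$.* In this literature, graphs without stars are called local tournaments.

**Lemma 4.** *Suppose that $T=S=0$ and that every vertex satisfies $n/3<|U(v)|<n/2$ and $d^\pm(v)\le n/3$. Then for some integer $k\ge1$,*
$$\min_v\frac{|U(v)|}n\le\frac k{3k-1}\le\max_v\frac{|U(v)|}n .$$

*Proof.* We first show that $U(x)\subsetneq U(y)$ is impossible. Otherwise $x$ and $y$ are neighbours, since $y\notin U(y)$. Reversing all arcs if necessary, assume $y\to x$. Take $z\in U(y)\setminus U(x)$. Then $z$ is a neighbour of $x$, and $x\to z$ because $S=0$.

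Let $w\in U(x)$. Both $w$ and $z$ are tied with $y$, so they are neighbours, as $T=0$. The arc $w\to z$ would form a star with $x\to z$. Hence $U(x)\subseteq N^+(z)$, which contradicts the degree assumptions.

Group the vertices into classes according to the set $U(v)$. Each $U(v)$ is a union of classes. Choose one vertex from each class, and let $\Gamma$ be the graph induced by these $N$ representatives. The graph $G$ is connected because $r(v)>n/2$ for all $v$, and so $\Gamma$ is connected too.

Give $\Gamma$ a round orientation, and extend $f_i,b_i$ periodically to all integers $i$. The representatives tied with $i$ are the residues of the interval $[L_i,R_i]$, where
$$L_i=i+f_i+1,\qquad R_i=i+N-b_i-1 .$$
If $f_i\ge2$, then $i$ is an in-neighbour of $i+f_i$, and hence so is $i+1$. Thus $f_{i+1}\ge f_i-1$, and likewise $b_{i+1}\le b_i+1$. Both $L_i$ and $R_i$ are therefore nondecreasing.

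If $L_{i+1}=L_i$ or $R_{i+1}=R_i$, then one of the distinct sets $U(i)$, $U(i+1)$ contains the other. This has been excluded. So both sequences increase strictly, and since they gain $N$ in $N$ steps, every step is $1$. The tie relation is symmetric, so for some $L$ the representatives tied with $i$ are $i+L,\dots,i+N-L$. Let $k=N-2L+1$ be their number.

If $N\ge3L$, then $0,L,2L$ are pairwise tied. Hence $N\le3L-1$, which means $N\ge3k-1$. Every vertex of $G$ is tied with exactly $k$ representatives, so the mean of $|U(i)|/n$ over the representatives is $k/N$. This mean exceeds $1/3$, and therefore $N=3k-1$. ∎

For smaller densities we need a stability statement.

**Lemma 5.** *Suppose that the density tends to $p>0$ and $\psi(G)\le(\frac{11}4p^2+o(1))n^3$. Then $p=1/k$ for an integer $k$. With $q=n/k$, the vertices can be split into sets $V_1,\dots,V_k$ of size $q+o(n)$ so that all but $o(n)$ vertices are typical.*

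Here $v\in V_i$ is *typical* if it has $q/2+o(n)$ out-neighbours in $V_i$, has $q/2+o(n)$ in-neighbours in $V_i$, and has $o(n)$ neighbours outside $V_i$.

*Proof.* We have $\sum r^2=p^2n^3+\sum(r-pn)^2+o(n^3)$. By the definition of $\psi$, each of
$$P,\qquad \sum(r-pn)^2,\qquad \sum(d^+-d^-)^2$$
is $o(n^3)$. By the removal lemma, $o(n^2)$ changes produce a graph with $P=0$, which is a disjoint union of tournaments. It still satisfies $\sum|r-pn|=o(n^2)$. So all but $o(n)$ vertices lie in tournaments of size $(p+o(1))n$, and this forces $p=1/k$.

Use these $k$ tournaments as the parts, and distribute the other vertices arbitrarily. All but $o(n)$ vertices lie in only $o(n)$ changed pairs and have $|d^+-d^-|=o(n)$. Those among them that belong to the $k$ tournaments are typical. ∎

**Theorem 2.** *Let $0\le p\le1$. Then $\gamma(p)=h(p)$ if and only if $p=0$, or $p\ge2/3$, or $p\in\{\frac1k,\frac{2k-1}{3k-1}\}$ for a positive integer $k$.*

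*Proof.* Equality is attained by the graph without arcs, by the graphs of Theorem 1 and Proposition 1, and by disjoint unions of $k$ balanced tournaments of equal size.

Conversely, let $\gamma(p)=h(p)$ and take extremal graphs whose density tends to $p$. If $0<p\le1/2$, then (3) and Lemma 5 give $p=1/k$.

Let $1/2<p<2/3$. By the identity in (1),
$$c(G)=\frac{p^2n^3}8+T+\frac S2+\frac14\sum_v\left[\left(d^+-\frac{pn}2\right)^2+\left(d^--\frac{pn}2\right)^2\right]+o(n^3).$$
So $T$, $S$ and the last sum are all $o(n^3)$. Apply the removal lemma to obtain $T=S=0$, and then delete $o(n)$ vertices of exceptional degree. Every remaining vertex has
$$d^\pm=(p/2+o(1))n,\qquad |U|=(1-p+o(1))n .$$
By Lemma 4, $1-p$ is a limit of numbers of the form $k/(3k-1)$. Their only accumulation point is $1/3<1-p$, so $1-p$ is one of them. ∎

## 5. The most inconsistent sets of preferences with many ties

By Theorem 2, the bound $\mathcal H$ ceases to be sharp on both sides of each density $1/k$ with $k\ge2$, including its peak at $1/2$. The two sides require different constructions.

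### 5.1. Densities slightly below $1/k$

Call a list of integer pairs $(n_i,m_i)_{i\le k}$ *admissible* if
$$\sum n_i=n,\qquad \sum m_i=m,\qquad n_i\ge3,\qquad \frac{n_i(n_i-2)}3\le m_i\le\binom{n_i}2 .$$
By Theorem 1, the disjoint union of the graphs $R(n_i,m_i)$ then has
$$E_3(n_1,\dots,n_k)+\sum_i(n-n_i)\left(\binom{n_i}2-m_i\right)+\sum_i\mathcal C(n_i,m_i)\tag{4}$$
consistent triads. The first two terms count its triads with three ties.

**Theorem 3.** *For each $k\ge2$ there are $\varepsilon>0$ and $n_0$ with the following property. If $n\ge n_0$ and $\mathcal X_k(n)-\varepsilon n^2\le m\le\mathcal X_k(n)$, then $c(n,m)$ is the minimum of (4) over admissible lists. Every extremal graph is a disjoint union of $k$ graphs, each satisfying the equality conditions of Lemma 1.*

*Proof.* It suffices to prove the conclusions for all large members of an arbitrary sequence of extremal graphs $G$ with $0\le\mathcal X_k(n)-m=o(n^2)$.

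*The partition.* Since $\gamma(1/k)=h(1/k)$, Lemma 5 applies. Move each atypical vertex to a part in which it had the most neighbours, and let $n_i=|V_i|=q+o(n)$.

For a vertex $x$, let $a(x)$ and $t(x)$ be the numbers of its neighbours and ties in its own part. Let $y_j(x)$ be the number of its neighbours in another part $V_j$, and put $y(x)=\sum_j y_j(x)$. Then
$$t(x)=q-a(x)+o(n),\qquad y_j(x)\le a(x)+o(n).\tag{5}$$
For typical $x$, both $t(x)$ and $y(x)$ are $o(n)$.

*The competitor.* Let $b$ be the number of arcs between different parts, and let $\tau_i=o(n^2)$ be the number of ties inside $V_i$. Since
$$\sum\tau_i-b=\sum\binom{n_i}2-m\ge0,$$
we can choose integers $0\le\tau_i'\le\tau_i$ with $\sum(\tau_i-\tau_i')=b$. Put $m_i=\binom{n_i}2-\tau_i'$. The list $(n_i,m_i)$ is admissible. Let $G'$ be the disjoint union of the graphs $R(n_i,m_i)$.

*Comparing the triads with three ties.* If a triad meets three parts and contains $j$ arcs, then the indicator of $j=0$ is at least $1-j+\frac23\binom j2$. For a tie $xx'$ inside $V_i$, at least $n-n_i-y(x)-y(x')$ vertices outside $V_i$ are tied with both ends. Summing these bounds gives
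$$T(G)\ge E_3(n_1,\dots,n_k)-\bigl((k-2)q+o(n)\bigr)b+\sum_i(n-n_i)\tau_i-\sum_x\left[t(x)y(x)-\frac13\Bigl(y(x)^2-\sum_jy_j(x)^2\Bigr)\right].$$
On the other hand,
$$T(G')=E_3(n_1,\dots,n_k)+\sum_i(n-n_i)\tau_i-\bigl((k-1)q+o(n)\bigr)b .$$

*Comparing the degree terms.* Put $\mu_i=m_i/n_i=q/2+o(n)$. For $x\in V_i$ let
$$s(x)=g\!\left(\frac{d(x)}2\right)-g(\mu_i)-\lfloor\mu_i\rfloor\left(\frac{d(x)}2-\mu_i\right).$$
By convexity $s(x)\ge0$. Also $s(x)=(d(x)-q)^2/8+o(n^2)$. The $k$ numbers
$$\sum_{x\in V_i}\left(\frac{d(x)}2-\mu_i\right)=\frac12\sum_{x\in V_i}y(x)-(\tau_i-\tau_i')$$
have sum zero and absolute values at most $b$. The slopes $\lfloor\mu_i\rfloor$ differ by $o(n)$, so
$$\sum_x g\!\left(\frac{d(x)}2\right)=\sum_i\mathcal C(n_i,m_i)+\sum_xs(x)+o(n)\,b .$$
By (1), the two comparisons yield
$$c(G)-c(G')\ge(q-o(n))\,b-\sum_x\ell(x),\tag{6}$$
where
$$\ell(x)=t(x)y(x)-\frac13\Bigl(y(x)^2-\sum_jy_j(x)^2\Bigr)-s(x).$$

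*Charging the loss.* Call $x$ *light* if $t(x)\le q/4$. Typical vertices are light. For a light vertex we use $\ell(x)\le t(x)y(x)$, and charge $t(x)$ to each arc joining it to another part.

Suppose that $x$ is not light. Let $y^*(x)=y(x)-o(n)$ be the number of its typical neighbours in other parts. There are two cases.

- If $d(x)\ge7q/8$, then $y(x)\ge q/8-o(n)$, and (5) gives
$$\ell(x)\le y(x)\left(q-\frac{2a(x)+y(x)}3+o(n)\right)\le y(x)\left(\frac{17}{24}q+o(n)\right)\le\frac34\,q\,y^*(x).$$
- If $d(x)<7q/8$, then $y^*(x)\le q$, and
$$\ell(x)\le q\,y^*(x)-\frac{q^2}{512}+o(n^2)\le\frac{599}{600}\,q\,y^*(x).$$

In both cases it suffices to charge $\frac{599}{600}q$ to each arc joining $x$ to a typical vertex of another part.

An arc charged by a vertex that is not light receives only $o(n)$ from its other end. Every other arc receives at most $q/2$ in total. Hence (6) gives
$$c(G)-c(G')\ge\left(\frac q{600}-o(n)\right)b .$$
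Since $G$ is extremal, $b=0$. Thus $G$ is the disjoint union of the graphs $G[V_i]$, and $G[V_i]$ has $m_i$ arcs. Now $c(G)\le c(G')$ and Lemma 1 force $c(G[V_i])=\mathcal C(n_i,m_i)$ for each $i$. ∎

In the limit, only one parameter remains. Put $\chi(s,u)=\frac{3u^2}{4s}+3su-s^3$.

**Corollary 1.** *If $k\ge2$ and $p<1/k$ is sufficiently close to $1/k$, then*
$$\gamma(p)=1-3p+\min_a\left\{\tfrac{11}4(k-1)a^3+\chi(s,u)\right\}.$$
*Here $s=1-(k-1)a$ and $u=p-(k-1)a^2$, and the minimum is over $a>0$ with $s>0$ and $\frac23s^2\le u\le s^2$.*

*Proof.* With $s_i=n_i/n$ and $u_i=2m_i/n^2$, expression (4) divided by $\binom n3$ tends to $1-3p+\sum\chi(s_i,u_i)$. The constraints become
$$\sum s_i=1,\qquad \sum u_i=p,\qquad \tfrac23s_i^2\le u_i\le s_i^2 .$$
By the preceding proof, when $p$ is close to $1/k$ there is a minimizer with every $(s_i,u_i)$ close to $(1/k,1/k^2)$.

Since $p<1/k\le\sum s_i^2$, some part has $u_i<s_i^2$. There cannot be two such parts. Indeed, $\chi_{ss}=3u^2/(2s^3)-6s<0$, so moving mass between them in a suitable direction, with the $u_i$ fixed, would lower the sum.

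Let $(s,u)$ be the exceptional part. The size $a$ of any other part satisfies the stationarity condition
$$\tfrac{33}4a^2-2\chi_u(s,u)\,a-\chi_s(s,u)=0 .$$
The roots of this quadratic have sum $8\chi_u/33$, which is close to $12/(11k)$. Only one root can be close to $1/k$, so the other parts have equal sizes. ∎

The ties of these graphs resemble Lo's constructions [12] for minimizing cliques under a minimum degree condition.

### 5.2. Densities slightly above $1/k$

On this side, the extra arcs are best supplied by a few alternatives that lose to one whole tournament and beat another.

**Definition 4.** A *bridged graph* consists of classes $V_1,\dots,V_k$ and possibly empty classes $X_{ij}$ for $i\ne j$. Each class spans a tournament. All arcs from $V_i$ to $X_{ij}$ and from $X_{ij}$ to $V_j$ are present, and all remaining pairs are tied.

Let $B(a,x)$ be a bridged graph with $k=2$, balanced tournaments in all classes, $|V_1|=|V_2|=a$ and $|X_{12}|=|X_{21}|=x$. Its four classes form a directed cycle. It has $T=S=0$, and
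$$n=2a+2x,\qquad e=\frac{n^2}2+4ax,\qquad \sum r^2=\frac{n^3}4+5axn .$$
By (2),
$$\psi_0(B(a,x))=\frac{63}{16}ne-\frac{41}{32}n^3 .\tag{7}$$

Our candidate is the disjoint union of such a graph and $k-2$ balanced tournaments of equal size. If $a$ now denotes the relative size of these tournaments, the value of $\psi_0/n^3$ is
$$f_k(p,a)=\frac{11}4(k-2)a^3+\frac{63}{16}s\bigl(p-(k-2)a^2\bigr)-\frac{41}{32}s^3,\qquad s=1-(k-2)a .$$
For $k\ge3$ we have $\partial_af_k=0$ and $\partial_a^2f_k=3(k-2)/8>0$ at $p=a=1/k$. So for $p$ near $1/k$ the function $f_k(p,\cdot)$ has a unique local minimizer $a(p)$ near $1/k$, which depends smoothly on $p$. It is a root of the quadratic equation
$$264a^2-252sa+123s^2=126\bigl(p-(k-2)a^2\bigr).$$
Put $\varphi_k(p)=f_k(p,a(p))$ for $k\ge3$, and $\varphi_2(p)=\frac{63}{16}p-\frac{41}{32}$. For every $k\ge2$,
$$\varphi_k(1/k)=\frac{11}{4k^2},\qquad \varphi_k'(1/k)=\frac{63}{8k}.\tag{8}$$

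Two lemmas are needed. The first identifies the ways in which a single vertex can be attached to $k$ tournaments at no cost.

**Lemma 6.** *Let $|\sigma_i|\le\pi_i\le1$ for $i=1,\dots,k$, and let $\theta=\sum\pi_i$. Then*
$$Q:=(\theta-1)(\theta-10)+10E_2(\pi)+2E_2(\sigma)+2\sum_i(1-\pi_i)|\sigma_i|+\Bigl(\sum_i\sigma_i\Bigr)^2\ge0 .$$
*Equality holds only in the following cases:*

- *$\pi_i=1$ and $\sigma_i=0$ for one index $i$, and all other coordinates vanish;*
- *$\pi_i=\pi_j=1$, $\sigma_i=-1$ and $\sigma_j=1$ for two indices $i\neq j$, and all other coordinates vanish.*

The proof is in Appendix A. The second lemma shows that the candidate is best among bridged graphs.

**Lemma 7.** *For each $k\ge2$ there is $\varepsilon>0$ such that every bridged graph with all $|V_i|\ge\frac{3n}{4k}$ and density $p\le1/k+\varepsilon$ satisfies $p\ge1/k$ and $\psi_0\ge\varphi_k(p)n^3$.*

The proof is in Appendix B.

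**Theorem 4.** *For each $k\ge2$ there are $\varepsilon>0$ and $n_0$ with the following property. If $n\ge n_0$ and $p=(2m+n)/n^2$ lies in $[1/k,\,1/k+\varepsilon]$, then*
$$c(n,m)\ge\frac{n^3}6\bigl(1-3p+\varphi_k(p)\bigr)-m-\frac n8,\tag{9}$$
*and the two sides differ by $O(n^2)$. In particular, $\gamma(p)=1-3p+\varphi_k(p)$ on this interval.*

*For $k=2$ the bound reads*
$$c(n,m)\ge\left(\frac{5n}{16}-1\right)m-\frac{3n^3}{64}+\frac{5n^2}{32}-\frac n8 .$$
*Within the stated range it is an equality whenever $n=2a+2x$ and $m=n^2/4-n/2+2ax$ with $a,x$ odd positive integers.*

*Proof.* We begin with the constructions. Let $a=a(p)$ and $s=1-(k-2)a$, with $s=1$ when $k=2$. The number $u=p-(k-2)a^2$ satisfies
$$u-\frac{s^2}2=\left(p-\frac1k\right)-O\!\left(\left(p-\frac1k\right)^2\right).$$
So $u/s^2\in[\frac12,\frac34]$ when $\varepsilon$ is small, and this is the range of densities of the graphs $B$. After rounding the class sizes, the candidate has $m+O(n)$ arcs and $\psi=\varphi_k(p)n^3+O(n^2)$. Changing $O(n)$ pairs corrects the number of arcs at a cost of $O(n^2)$.

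If $k=2$ and all four class sizes are odd, then $d^+=d^-$ at every vertex. Equations (3) and (7) then show that $B(a,x)$ attains the right side of (9).

It remains to prove (9). Put
$$D(G)=\psi(G)-n^3\varphi_k(e/n^2).$$
By (3), inequality (9) says that $D(G)\ge0$. If no suitable $\varepsilon$ and $n_0$ exist, there is a sequence of graphs with density tending to $1/k$ and $D(G)<0$. By (8), Lemma 5 applies. Let $V_1,\dots,V_k$ be its partition, let $q=n/k$, and let $Z$ be the set of atypical vertices.

Every graph considered below arises by deleting $o(n)$ vertices and changing $o(n^2)$ pairs. For all of them, (8) gives
$$\frac{\partial}{\partial e}\,n^3\varphi_k(e/n^2)=\left(\frac{63}8+o(1)\right)q,\qquad \frac{\partial}{\partial n}\,n^3\varphi_k(e/n^2)=\left(-\frac{15}2+o(1)\right)q^2 .\tag{10}$$

*Step 1: deleting vertices.* Let $v$ have $\alpha_i|V_i|$ out-neighbours and $\beta_i|V_i|$ in-neighbours in $V_i$. Put $\pi_i=\alpha_i+\beta_i$, $\sigma_i=\alpha_i-\beta_i$ and $\theta=\sum\pi_i$. Deleting $v$ lowers $e$ by $2\theta q+o(n)$. It lowers the terms of $\psi$ by the following amounts, in units of $q^2$ and up to $o(1)$.

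| Term | Decrease |
|---|---|
| $\sum r^2$ | $\theta^2+2\theta$ |
| $P$ | $E_2(\pi)+\sum_i\pi_i(1-\pi_i)$ |
| $\sum(d^+-d^-)^2$ | $(\sum_i\sigma_i)^2$ |
| $S$ | at least $\frac12\bigl(E_2(\pi)+E_2(\sigma)\bigr)+\frac12\sum_i(1-\pi_i)\lvert\sigma_i\rvert$ |

The first three rows hold because almost all vertices are typical. In the last row, the first term equals $E_2(\alpha)+E_2(\beta)$ and counts the stars in which both arcs meet $v$.

To obtain the second term, split $V_i\setminus\{v\}$ into the out-neighbours $O$ of $v$, its in-neighbours $I$, and the vertices $W$ tied with it. Write $[X,Y]$ for the number of arcs from $X$ to $Y$. Each arc counted by $[W,O]$ or $[I,W]$ forms a star with $v$. Typical vertices are almost balanced and have few ties in $V_i$, so
$$[W,O]+[W,I]=\tfrac12|W|(|O|+|I|)+o(n^2),\qquad [I,W]+[W,I]=|W||I|+o(n^2).$$
Subtracting, we get
$$[W,O]+[I,W]\ \ge\ \bigl|[W,O]-[I,W]\bigr|=\tfrac12|W|\,\bigl||O|-|I|\bigr|+o(n^2),$$
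as required.

Combine the table with (10), and use $\sum\pi_i^2=\theta^2-2E_2(\pi)$. The result is
$$D(G)-D(G-v)\ge\tfrac34Q\,q^2-o(n^2).$$
The same estimate holds uniformly after any subset of $Z$ has been deleted.

Delete a subset of $Z$ for which the resulting value of $D$ is least. Then still $D<0$, and every remaining vertex of $Z$ has $Q\le o(1)$. By compactness, its vector $(\pi,\sigma)$ is within $o(1)$ of one of the equality cases of Lemma 6. Put the vertex into $V_i$ in the first case, and into a new class $X_{ij}$ in the second.

The classes $X_{ij}$ have total size $o(n)$. Every vertex now lies in only $o(n)$ pairs that violate Definition 4. Every vertex of $V_i$ has $q/2+o(n)$ out-neighbours and $q/2+o(n)$ in-neighbours in $V_i$.

*Step 2: correcting pairs.* Put $D_0=\psi_0-n^3\varphi_k(e/n^2)$, so that $D_0\le D<0$. Correct the violating pairs one at a time, orienting new arcs inside a class arbitrarily. The properties just listed persist throughout.

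Suppose that $x,y$ are tied, that $r(x)+r(y)=\rho q$, and that they have $\kappa q$ common neighbours. Inserting an arc raises $\sum r^2$ by $2\rho q+O(1)$, changes $P$ by $(\rho-3\kappa)q+O(1)$, and raises $e$ by $2$. If it changes $S$ by $\delta q$, then by (10) it changes $D_0$ by $(\Delta+o(1))q$, where
$$\Delta=\frac{15}2\rho-6\kappa+3\delta-\frac{63}4 .$$

The stars containing a tie $xy$ correspond to the common out-neighbours and the common in-neighbours of $x$ and $y$. The stars containing an arc $x\to y$ correspond to the vertices of $N^+(x)\cap U(y)$ and $N^-(y)\cap U(x)$. This gives the following values, up to $o(1)$. In the third row, the arc has the direction prescribed by Definition 4.

| Classes of $x$ and $y$ | Prescribed | $\rho$ | $\kappa$ | $\delta$ | $\Delta$ |
|---|---|---|---|---|---|
| both $V_i$ | arc | 2 | 1 | $\le0$ | $\le-27/4$ |
| $V_i$ and $V_j$, $i\ne j$ | tie | 2 | 0 | $1$ | $9/4$ |
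| $X_{ij}$ and $V_i$ or $V_j$ | arc | 3 | 1 | $-1/2$ | $-3/4$ |
| $X_{ij}$ and $V_l$, $l\notin\{i,j\}$ | tie | 3 | 0 | $\ge0$ | $\ge27/4$ |
| both $X_{ij}$ | arc | 4 | 2 | $-2$ | $-15/4$ |
| $X_{ij}$ and $X_{ji}$ | tie | 4 | 2 | $\ge0$ | $\ge9/4$ |
| $X_{ij}$ and $X_{i'j'}$, $\{i,j\}\ne\{i',j'\}$ | tie | 4 | $\le1$ | $\ge-1$ | $\ge21/4$ |

So inserting a prescribed arc lowers $D_0$, and so does removing an arc where a tie is prescribed. Finally, reversing a wrongly directed arc between $X_{ij}$ and $V_i\cup V_j$ lowers $S$ by $q+o(n)$, and leaves $e$, $P$ and all $r(v)$ unchanged.

We thus reach a bridged graph with $D_0<0$, all $|V_i|=q+o(n)$, and density tending to $1/k$. This contradicts Lemma 7. ∎

## 6. An inconsistency index for a given number of ties

Let $M$ be an ordinal comparison matrix with $n\ge3$ alternatives, $m\ge1$ strict preferences and $i(M)$ inconsistent triads. The index $\zeta_g$ of [10] compares $i(M)$ with the maximum over all $m$. To compare an expert only with those who declared equally many ties, put
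$$\zeta_t(M)=1-\frac{i(M)}{\mathcal Y(n,m)} .$$
Theorem 1 gives the denominator in closed form whenever there are at most $n(n+1)/6$ ties. When there are none, $\zeta_t$ is exactly the coefficient of Kendall and Babington Smith. The index $\zeta_g$ does not have this property.

For example, the $5\times5$ matrix in equation (1) of [10] has two ties and five inconsistent triads, and $\zeta_g=1/2$. By Theorem 1, $\mathcal Y(5,8)=7$, so $\zeta_t=2/7$. The matrix is closer to the worst case available with two ties than $\zeta_g$ indicates.

## 7. Discussion and remarks

The term $T$ in (1) counts the triangles in the graph of ties. One can therefore improve $\mathcal H$ by replacing $\mathcal F$ with the optimal triangle bounds of [8, 11, 14]. Asymptotically this changes nothing for $p\ge1/2$, and it does not give the true value just above any density $1/k$ with $k\ge2$. The resulting lower bound for $\gamma$ has right derivative $\frac{15}{2k}-3$ at $1/k$, whereas by Theorem 4 the right derivative of $\gamma$ is $\frac{63}{8k}-3$.

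The linear formula for $k=2$ cannot extend as far as $p=3/5$. There it would give $23/32=0.71875$ as the largest share of inconsistent triads, while Proposition 1 attains $0.73$. So the extremal construction changes somewhere between $1/2$ and $3/5$.

We have not determined $\gamma$ on the whole of $(0,2/3)$. Outside the densities listed in Theorem 2 and the neighbourhoods in Theorems 3 and 4, our results show that $\gamma(p)>h(p)$ but do not give its value.

## 8. Summary

Kułakowski's maximum has been refined by fixing the number of ties. His bound $\mathcal H(n,m)$ is exact for every $n\ge3$ when there are at most $n(n+1)/6$ ties, and all densities at which it is asymptotically sharp have been found. For large $n$ and densities sufficiently close to $1/k$, $k\ge2$, the true maximum has been determined, exactly below $1/k$ and up to $O(n^2)$ above it. These values give an index that reduces to the classical coefficient when no ties occur.

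## Literature

1. N. Alon, E. Fischer, M. Krivelevich, M. Szegedy, Efficient testing of large graphs, *Combinatorica* 20 (2000), 451–476.
2. B. Andrásfai, Über ein Extremalproblem der Graphentheorie, *Acta Math. Acad. Sci. Hungar.* 13 (1962), 443–455.
3. T. Austin, T. Tao, Testability and repair of hereditary hypergraph properties, *Random Structures Algorithms* 36 (2010), 373–463.
4. J. Bang-Jensen, G. Gutin, *Digraphs: Theory, Algorithms and Applications*, 1st ed., Springer, 2001.
5. X. Deng, P. Hell, J. Huang, Linear-time representation algorithms for proper circular-arc graphs and proper interval graphs, *SIAM J. Comput.* 25 (1996), 390–403.
6. S. Gilboa, R. Glebov, D. Hefetz, N. Linial, A. Morgenstern, On the local structure of oriented graphs – a case study in flag algebras, arXiv:1908.06480.
7. A. W. Goodman, On sets of acquaintances and strangers at any party, *Amer. Math. Monthly* 66 (1959), 778–783.
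8. J. Hou, C. Hu, H. Wang, A proof of the Lovász–Simonovits conjecture, arXiv:2612.39264.
9. M. G. Kendall, B. Babington Smith, On the method of paired comparisons, *Biometrika* 31 (1940), 324–345.
10. K. Kułakowski, Inconsistency in the ordinal pairwise comparisons method with and without ties, arXiv:1702.01126.
11. H. Liu, O. Pikhurko, K. Staden, The exact minimum number of triangles in graphs with given order and size, *Forum Math. Pi* 8 (2020), e8.
12. A. Lo, Cliques in graphs with bounded minimum degree, *Combin. Probab. Comput.* 21 (2012), 457–482.
13. L. Lovász, M. Simonovits, On the number of complete subgraphs of a graph II, in *Studies in Pure Mathematics*, Birkhäuser, 1983, 459–495.
14. A. Razborov, On the minimal density of triangles in graphs, *Combin. Probab. Comput.* 17 (2008), 603–618.
15. D. J. Skrien, A relationship between triangulated graphs, comparability graphs, proper interval graphs, proper circular-arc graphs, and nested interval graphs, *J. Graph Theory* 6 (1982), 309–316.

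## Appendix A. Proof of Lemma 6

On $[0,1]^k$ we have
$$E_2(\pi)\ge\theta-1,\qquad E_2(\pi)\ge2\theta-3 .\tag{11}$$
Both inequalities are affine in each coordinate, so it suffices to check them at the vertices of the cube. There they read $\binom j2\ge j-1$ and $\binom j2\ge2j-3$ for integers $j$.

Since $E_2(\sigma)\ge-E_2(\pi)$,
$$Q\ge(\theta-1)(\theta-10)+8E_2(\pi)+\Bigl(\sum\sigma_i\Bigr)^2 .\tag{12}$$

*Case $\theta\le1$.* All three terms in (12) are nonnegative. They vanish together only if $\theta=1$, exactly one $\pi_i$ is nonzero, and $\sigma_i=0$. This is the first equality case.

*Case $\theta\ge2$.* By (11) and (12), $Q\ge(\theta-2)(\theta+7)\ge0$. Equality requires $\theta=2$ and $E_2(\pi)=1$. Then $\sum\pi_i^2=\sum\pi_i$, so two coordinates $\pi_i,\pi_j$ equal $1$ and the others vanish. In that case
$$Q=2+2\sigma_i\sigma_j+(\sigma_i+\sigma_j)^2,$$
which is zero only for $\{\sigma_i,\sigma_j\}=\{-1,1\}$.

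*Case $1<\theta<2$.* By (11), $Q\ge\theta(\theta-1)+2K$, where
$$K=\sum_i(1-\pi_i)|\sigma_i|-E_2(|\sigma|).$$
The expression $K$ is affine in each $|\sigma_i|\in[0,\pi_i]$. Its minimum is therefore attained with $|\sigma_i|=\pi_i$ on some set $J$ of indices and $\sigma_i=0$ elsewhere. With $\theta_J=\sum_{i\in J}\pi_i$, this minimum equals
$$\theta_J-\theta_J^2+E_2\bigl((\pi_i)_{i\in J}\bigr).$$
It is nonnegative if $\theta_J\le1$. Otherwise (11) shows that it is at least $-(\theta_J-1)^2\ge-(\theta-1)^2$. Hence $Q\ge(\theta-1)(2-\theta)>0$. ∎

## Appendix B. Proof of Lemma 7

Let $z=(a_i,x_{ij})$ be the vector of class sizes divided by $n$. In a bridged graph, each $r(v)$ is a sum of class sizes, and a triad with exactly two arcs meets three different classes. Hence $\psi_0/n^3$ is a homogeneous cubic polynomial $\Psi(z)$. The density is
$$p(z)=\sum_ia_i^2+2\sum_{i\ne j}x_{ij}(a_i+a_j)+\sum_{i\ne j}x_{ij}^2 .$$

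Let $\Omega$ be the compact set of nonnegative real vectors with coordinate sum $1$ and all $a_i\ge\frac3{4k}$. Put $M=\sum x_{ij}$ and $\bar a=(1-M)/k$. On $\Omega$,
$$p(z)-\frac1k\ge\frac Mk+\sum_i(a_i-\bar a)^2 .$$
So $p(z)\ge1/k$. Moreover, as $p\to1/k$, the level set $\{z\in\Omega:p(z)=p\}$ shrinks to the point $z_0$ with all $a_i=1/k$ and all $x_{ij}=0$. Let $z$ minimize $\Psi$ on this level set. We must show that $\Psi(z)\ge\varphi_k(p)$ when $p$ is close to $1/k$.

*Part 1: only one pair of tournaments is bridged.* Suppose that, for a sequence $p\to1/k$, the minimizers have two positive coordinates $x=x_{ij}$ and $x'=x_{i'j'}$ with $\{i,j\}\ne\{i',j'\}$. We may assume that the indices are the same throughout the sequence.

Vary only $a_1,\dots,a_k,x,x'$. In these variables the coordinate sum, $p(z)$ and $\Psi(z)$ have the following gradients at $z_0$:
$$(1,\dots,1,1,1),\qquad \frac1k(2,\dots,2,4,4),\qquad \frac1{k^2}\left(\frac{33}4,\dots,\frac{33}4,24,24\right).$$
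The first two are linearly independent. So Lagrange multipliers exist near $z_0$, and the multiplier of $p(z)$ tends to $\frac{63}{8k}$.

Passing to the limit in the second-order condition for a minimum, we find that the Hessian of $\Psi-\frac{63}{8k}p$ at $z_0$ is positive semidefinite on the directions $(\dot a,\dot x,\dot x')$ with
$$\sum_l\dot a_l=0,\qquad \dot x+\dot x'=0 .$$

When the other bridge coordinates vanish, the polynomial $\Psi$ is the sum of the following terms:

- $\frac{11}4\sum a_l^3$;
- $x\bigl[\frac{11}4\bigl(2a_i^2+2a_j^2+(a_i+a_j)^2\bigr)+2a_ia_j\bigr]+\frac{33}4x^2(a_i+a_j)+\frac{11}4x^3$;
- the same expression for $x'$;
- $xx'$ times a linear form in the $a_l$ with nonnegative coefficients.

Hence the quadratic part of $k\Psi-\frac{63}8p$ at $z_0$ is
$$\frac38\sum_l\dot a_l^2+\frac{33}4\Bigl[\dot x(\dot a_i+\dot a_j)+\dot x'(\dot a_{i'}+\dot a_{j'})\Bigr]+\frac{69}8\bigl(\dot x^2+\dot x'^2\bigr)+\lambda\,\dot x\dot x'$$
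for some $\lambda\ge0$.

Choose $l\in\{i,j\}\setminus\{i',j'\}$ and $l'\in\{i',j'\}\setminus\{i,j\}$. Take $\dot x=1$, $\dot x'=-1$, $\dot a_l=-2$, $\dot a_{l'}=2$, and all other coordinates zero. The quadratic part then equals $3-33+\frac{69}4-\lambda<0$, a contradiction.

After relabelling, we may therefore assume that all $x_{ij}$ other than $x_{12}$ and $x_{21}$ vanish.

*Part 2: the bridged pair.* Put $\alpha=a_1+a_2$, $\xi=x_{12}+x_{21}$ and $s=\alpha+\xi$. The four classes involved span a graph with $T=S=0$. They contribute
$$u=s^2-2a_1a_2-2x_{12}x_{21}$$
to the density. Their contribution to $\sum r^2/n^3$ is
$$s^3-a_1a_2(4s-\alpha)-x_{12}x_{21}(4s-\xi)=\frac54su-\frac38s^3+\left[\frac{s^3}8-a_1a_2\left(\frac{3s}2-\alpha\right)-x_{12}x_{21}\left(\frac{3s}2-\xi\right)\right].$$
We have $a_1a_2\le\alpha^2/4$ and $x_{12}x_{21}\le\xi^2/4$. Substituting these upper bounds makes the bracket zero, so the bracket is nonnegative. By (2), the four classes contribute at least $\frac{63}{16}su-\frac{41}{32}s^3$ to $\Psi$. This proves the lemma for $k=2$.

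*Part 3: the other tournaments.* Let $k\ge3$. Since $u=p-\sum_{i\ge3}a_i^2$, additivity gives
$$\Psi(z)\ge\sum_{i\ge3}\left(\frac{11}4a_i^3-\frac{63}{16}s\,a_i^2\right)+\frac{63}{16}sp-\frac{41}{32}s^3 .$$
For fixed $s$, the summand has second derivative $\frac{33}2a_i-\frac{63}8s$. Near $z_0$ this is close to $\frac3{4k}>0$. Replacing $a_3,\dots,a_k$ by their mean $a$ keeps $s$ fixed and does not increase the sum. Since $a$ is close to $1/k$, we conclude that
$$\Psi(z)\ge f_k(p,a)\ge\varphi_k(p).\qquad∎$$
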